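\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}

\title{Order-Optimal Throughput and Delay of Heterogeneous Caching Networks: A Cube-Root Law for Multi-Antenna Base Stations Without Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the throughput--delay tradeoff of a content-centric network with $n$ randomly placed nodes, each caching $K$ of $M$ contents, and $f$ base stations with $L$ antennas each. Nodes relay under the Protocol Model with a common range that covers about $\nu=\Omega(\log n)$ nodes. Base stations serve equal square regions over a fixed-SNR fading downlink that is known to the nodes only. Caches are static, each node makes one request per round, and delay is counted in relay hops. For every popularity distribution, we characterize the achievable pairs of delivery time and delay over all caching and coding schemes. The characterization holds up to constant factors and additive terms of $\nu$ in time and one hop in delay. It also needs a constant factor in cache size, except, for instance, when $M\le nK/4$.

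Two consequences stand out. Let the contents be equally popular, $\nu=\Theta(\log n)$, and $\log^2 n\ll M/K\le n/4$. Single-antenna base stations then improve the order of the throughput only when $f$ exceeds $n\sqrt{K/(\nu M)}$, which is far above the previously reported threshold $n/M$. In contrast, one base station with $(M/K)^{2/3}$ antennas raises the per-node throughput from order $(K/\nu M)^{1/2}$ to order $(K/\nu M)^{1/3}$, and further antennas cannot raise it again. For Zipf popularity, the critical exponent moves from $3/2$ to $4/3$.
\end{abstract}

\section{Introduction and Related Work}
\IEEEPARstart{A}{wireless} network that distributes content can draw on the memory of its devices, on their ability to relay, and on its base stations. A designer needs to know what each of these resources is worth in the presence of the other two. This paper answers the question for a large static network, with bounds that hold for arbitrary codes.

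For source--destination traffic, Gupta and Kumar \cite{gk} found the throughput scaling of multi-hop networks, and El Gamal et al.\ \cite{eg} found the tradeoff with delay. Base stations were added in \cite{llt}, and multi-antenna base stations in \cite{shin}. For networks with caches, \cite{gpt} and \cite{jeon} established a per-node throughput of about $\sqrt{K/M}$ for flat popularity. The critical Zipf exponent $3/2$ was identified in \cite{gpt}. Physical-layer cooperation is studied in \cite{llc} for devices without infrastructure, and in \cite{ll} for caching base stations without device relaying.

Our starting point is the work of Mahdian and Yeh \cite{my}, who combine caches, multi-hop relaying and base stations. They analyze retrieval from the closest holder. For the ad hoc case, they show that it is order-optimal among routing schemes with independent uniform placement. For the heterogeneous case, they count $f$ base stations as $f$ additional holders of every content, and conclude that infrastructure starts to help at $f=n/M$. This leaves open what general schemes can achieve. Moreover, as we explain in Section~\ref{sec:opt}, the heterogeneous throughput stated in \cite{my} can exceed the total rate at which the base stations transmit.

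Coded multicasting was introduced in \cite{mn}. Ji et al.\ \cite{jcm} showed that in one-hop device networks its gain does not accumulate with that of spatial reuse. Coded caching has since been combined with shared caches \cite{pue}, with multi-antenna receivers \cite{bmc}, and with beamforming and local content exchange \cite{mkst}. When the transmitters know the channel, \cite{hnd} determines the degrees of freedom within a constant factor by interference alignment. We study the opposite case, in which the base stations have no channel knowledge at all.

In our scheme, the nodes in a square of side $\ell$ hops pool both their caches and their antennas. A base station sends coded multicast packets on many streams at once, and each pool relays one-bit samples of only those packets that concern it. For equally popular contents, the downlink takes time about $M/(K\nu\ell^2)$ and the relaying takes time about $\nu\ell$. Balancing the two gives $(\nu M/K)^{1/3}$. For general popularity $(p_m)$, if $M\le nK/4$, $f\le nK/M$ and $L\ge(M/K)^{2/3}$, we show that the best delivery time at mean delay of order $d$ satisfies
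\begin{equation}\label{eq:intro}
T+\nu=\Theta\Big(\nu+\Big(\frac{\nu\mathcal M}{K}\Big)^{1/3}+\frac{\mathcal M}{\nu Kd^2}\Big),
\end{equation}
where $\mathcal M=(\sum_m p_m^{3/4})^4$.

The parts of the scheme have precedents. The placement is that of \cite{mn}, applied to shared caches that are striped over squares as in \cite{llc}. Cooperative reception is due to \cite{as,olt}, and the exponent $1/3$ appears in \cite{as} as an achievable law for source--destination traffic. Closest to our downlink is \cite{jc}, where a multi-antenna source serves groups that quantize and forward, without caches. Our converse uses the statistical equivalence of receivers \cite{jg}, and it conditions successively on the more popular contents, in the spirit of \cite{hkd}.

The contributions are as follows. First, Theorems~\ref{th:ach} and~\ref{th:conv} give matching inner and outer bounds, in the sense stated in the abstract, for every popularity distribution, library size and antenna count. The outer bound charges memory, downlink and relaying at all spatial scales at once, so it loses no logarithmic factor. Second, we obtain the law \eqref{eq:intro}. It shows that a single base station, whose number of antennas does not depend on $n$, changes the scaling exponent of the whole network. Third, we find the correct threshold for single-antenna base stations.

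\section{Network Model}\label{sec:model}
There are $n$ nodes, placed independently and uniformly on the unit torus. The torus is divided into $N^2$ square \emph{cells} of area $a=N^{-2}$, where $N$ is a power of two. We write $\nu=na$ and assume $\nu\ge16\ln n$. By the Chernoff bound, with probability at least $1-2/n$ every cell holds between $\nu/2$ and $2\nu$ nodes. We fix any placement with this property. A square of $\ell\times\ell$ cells has \emph{side} $\ell$ and \emph{size} $\nu\ell^2$. It is \emph{aligned} if it arises by repeatedly quartering the torus.

The contents $W_1,\dots,W_M$ are independent uniform strings of $F$ bits, with popularities $p_1\ge\dots\ge p_M>0$. Node $v$ has a cache $Z_v$ of $KF$ bits, where $K\ge1$. The cache is an arbitrary function of the library and is fixed in advance. In each \emph{round}, every node $v$ requests one content $R_v$, drawn independently from $(p_m)$. The vector $R$ is known to all nodes and base stations. The round lasts $\tau(R)$ slots, and nothing is carried over to the next round.

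Nodes follow the Protocol Model \cite{gk} with the common range $r=\sqrt{8a}$, as in \cite{my}. A transmitter sends one bit per slot. Every node within distance $r$ receives the bit, unless another transmitter lies within distance $(1+\Delta)r$ of that node. Here $\Delta>0$ is a constant.

There are $f$ base stations, where $f$ is a power of four and $1\le f\le N^2$. Each serves one aligned square of size $n/f$, called its \emph{region}. Each has the whole library and $L\ge1$ antennas. In slot $t$, a node $v$ in the region of base station $b$ observes
\begin{equation}
y_v(t)=\langle \mathbf h_v(t),\mathbf x_b(t)\rangle+\zeta_v(t),\qquad \|\mathbf x_b(t)\|^2\le P .
\end{equation}
The entries of the vectors $\mathbf h_v(t)\in\mathbb R^L$ and the noises $\zeta_v(t)$ are independent standard Gaussians, and $P>0$ is a constant. The downlink has its own band; time sharing with the nodes would cost a factor of two. Each antenna is fed at the rate of one link. That is, given $R$, the signal $\mathbf x_b$ is a function of a string $U_b$ of $L\tau$ bits, and $U_b$ is an arbitrary function of the library. In particular, $\mathbf x_b$ does not depend on the channel. For $L=1$, a base station has the same order of rate as in \cite{my}. Unlike there, it has a fixed square region and is heard throughout it.

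The collection $\mathbf H$ of all channel vectors is known to the nodes. The transmission schedule may depend on $(R,\mathbf H)$. Each transmitted bit, and the final estimate of each node, is an arbitrary function of $R$, $\mathbf H$, the node's cache, and everything the node has received so far. We do not charge for distributing $R$ and $\mathbf H$.

We write $Y_v$ for all downlink observations of $v$ in a round, and $Z_A,Y_A$ for the caches and observations of the nodes in a square $A$. The positive constants $c,C$, which may change from line to line, and those implied by $O,\Omega,\Theta$ depend only on $P$ and $\Delta$, unless stated otherwise.

\section{Throughput and Delay}\label{sec:ach}
A \emph{scheme} is a sequence of codes as above, with $F\to\infty$, whose error probability tends to zero for every request vector.

\begin{defi}[Throughput]
The delivery time of a scheme is $T=\limsup_{F}E[\tau(R)]/F$. The per-node throughput is $\lambda=1/T$.
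\end{defi}

\begin{defi}[Delay]
Let $d_v(R)$ be the least integer $d\ge0$ such that the estimate of node $v$ is a function of $\mathbf H$ and of the caches and downlink observations of the nodes within distance $dr$ of $v$. The delay is $D=\limsup_F E[\frac1n\sum_v d_v(R)]$.
\end{defi}

A hop covers distance at most $r$, so $d_v$ is at most the number of hops in the longest chain of transmissions that feeds the request. Our lower bounds therefore apply to the hop count, which is the delay of the fluid model in \cite{eg,my}. For our own scheme we bound the hop count itself.

Call $s\in\{\nu,4\nu,16\nu,\dots,n\}\cup\{\infty\}$ and $\ell\in\{1,2,4,\dots,N\}$ \emph{admissible}. An \emph{allocation} assigns an admissible pair $(s_m,\ell_m)$ to each content. Informally, one copy of content $m$ is stored per $s_m$ nodes, and a request for it draws on a square of side $\ell_m$. The \emph{memory} of the allocation is $\sum_m1/s_m$. Put $\hat s=\min\{s,n/f\}$ and
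\begin{equation}\label{eq:gamma}
\gamma(s,\ell)=\begin{cases}0,& s\le\nu\ell^2,\\[2pt]
\hat s/\min\{L,\nu\ell^2\},& s>\nu\ell^2.\end{cases}
\end{equation}
Finally, let $\bar\ell=\sum_mp_m\ell_m$ and $\bar\gamma=\sum_mp_m\gamma(s_m,\ell_m)$. We will show that the optimal pairs $(T,D)$ are described by the pairs $(\nu\bar\ell+\bar\gamma,\ \bar\ell)$. The scheme rests on three lemmas.

\begin{lemma}\label{lem:max}
Suppose that each of at most $n$ random variables is a sum of independent $[0,1]$-valued terms and has mean at most $x$. Then their maximum has mean at most $2x+\ln n$.
\end{lemma}
\begin{proof}
Each variable $X$ satisfies $E[e^X]\le e^{(e-1)x}$. By Jensen's inequality, $e^{E[\max X]}\le ne^{2x}$.
\end{proof}

The next lemma shows that $g$ nodes can jointly receive $\Omega(g)$ bits per slot while each reports only one bit.

\begin{lemma}\label{lem:mimo}
There is $c_0\in(0,1]$, depending only on $P$, with the following property. For every odd $g\le L$, a base station can send a packet of $B$ bits in $\lceil B/(c_0g)\rceil$ slots so that it can be decoded from $\mathbf H$ and the signs of the observations of any $g$ nodes of its region. These nodes may change from slot to slot in any prescribed way. The error probability vanishes as $B\to\infty$.
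\end{lemma}
\begin{proof}
See Appendix~\ref{app:mimo}.
\end{proof}

\begin{lemma}\label{lem:route}
Give each content $m$ an admissible side $\rho(m)$. Suppose that a node requesting $m$ must obtain $O(F/\rho(m)^2)$ bits from each cell of the aligned square of side $\rho(m)$ that contains it. Then all transfers can be completed in $O(F\nu\sum_mp_m\rho(m))$ slots on average, over routes of at most $2\rho(m)$ hops.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:route}.
\end{proof}

\subsection{Caching Scheme}
Fix an allocation with memory at most $K/2$, and put $\kappa=\nu+\bar\gamma/\bar\ell$. We first group the contents into levels. For $i\ge0$, consider the admissible pairs with
\[
\kappa\ell+\gamma(s,\ell)\le2^i\kappa .
\]
The pair $(\nu,1)$ is always among them. Let $(S_i,\Lambda_i)$ be one with the largest $s$. Content $m$ belongs to the smallest level $i$ with $S_i\ge s_m$. This level satisfies $2^i\le2(\ell_m+\gamma(s_m,\ell_m)/\kappa)$. Hence, if $q_i$ is the total popularity of level $i$,
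\begin{equation}\label{eq:levels}
\sum_iq_i2^i\le4\bar\ell .
\end{equation}
We discard empty levels. At most one level then has $S_i=\infty$. If $\gamma(S_i,\Lambda_i)>0$, the maximality of $S_i$ forces $S_i<n/f$ or $S_i=\infty$.

The \emph{pools} of level $i$ are the aligned squares of side $\rho_i$, defined as follows. If $\gamma(S_i,\Lambda_i)=0$, let $\rho_i=\sqrt{S_i/\nu}$. Otherwise, let $\rho_i'$ be the least power of two that is at least $\max\{\Lambda_i,q_i^{-1/2}\}$, and let $\rho_i=\min\{\rho_i',\sqrt{\hat S_i/\nu}\}$. In both cases $\rho_i\le2(2^i+q_i^{-1/2})$. Since $\sqrt{q_i}\le q_i2^i+2^{-i}$, \eqref{eq:levels} gives
\begin{equation}\label{eq:pools}
\sum_iq_i\rho_i\le20\bar\ell .
\end{equation}

Level $i$ is \emph{local} if $\nu\rho_i^2=S_i$. Every pool then stores all contents of the level. Otherwise the level is \emph{assisted}, and each region consists of $k=n/(f\nu\rho_i^2)$ pools. We apply the placement of \cite{mn} to these pools, with the integer parameter $t=n/(fS_i)<k$, where $t=0$ if $S_i=\infty$. Each content of the level is cut into equal parts $W_{m,\mathcal T}$ indexed by the $t$-subsets $\mathcal T\subset\{1,\dots,k\}$. Pool $j$ stores the parts with $j\in\mathcal T$.

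Designate $\lceil\nu/2\rceil$ nodes in each cell. Every content or part stored by a pool is cut into equal stripes, and the $x$-th designated node of the pool stores the $x$-th stripe. A pool holds the fraction $\nu\rho_i^2/S_i$ of each content of its level, so a node holds at most the fraction $2/S_i\le2/s_m$. The cache constraint is therefore met at every node.

\subsection{Transmission Scheme}
\begin{enumerate}
\item The assisted levels are handled one after another. In each region, the requests of level $i$ are arranged in as few \emph{layers} as possible, with at most one request per pool in each layer.
\item Consider a layer in which pool $j$ requests $m_j$. For each $(t+1)$-set $\mathcal S$ of pools, the base station forms the packet $\bigoplus_{j\in\mathcal S}W_{m_j,\mathcal S\setminus\{j\}}$, omitting pools with no request. It sends the packet by Lemma~\ref{lem:mimo}, with $g$ the largest odd integer not exceeding $\min\{L,\nu\rho_i^2/2\}$.
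\item Every requester collects the stripes of its content that its pool stores. If the level is assisted, the requester in pool $j$ collects two more items for each packet of its layer with $j\in\mathcal S$:
\begin{enumerate}
\item for each slot of the packet, the signs observed by the next $g$ designated nodes of the pool, in cyclic order;
\item from each designated node, that node's stripe of $\bigoplus_{j'\in\mathcal S\setminus\{j\}}W_{m_{j'},\mathcal S\setminus\{j'\}}$.
\end{enumerate}
The transfers of all levels are done together by Lemma~\ref{lem:route}.
\end{enumerate}

\begin{theorem}\label{th:ach}
In the model of Section~\ref{sec:model}, for every allocation with memory at most $K/2$, the scheme above achieves
\begin{equation}
T\le C(\nu\bar\ell+\bar\gamma),\qquad D\le C\bar\ell .
\end{equation}
\end{theorem}
\begin{proof}
Every part in item (b) has $j$ in its index set, so the designated nodes can compute their stripes of the sum. The requester decodes the packet from item (a) and adds item (b) to obtain $W_{m_j,\mathcal S\setminus\{j\}}$. It thus recovers every part that its pool lacks.

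The packets that concern one requester have at most $F$ bits in total. It therefore collects at most $(2+1/c_0)F+o(F)$ bits, spread evenly over the cells of its pool. By Lemma~\ref{lem:route} and \eqref{eq:pools}, Step 3 takes $O(F\nu\bar\ell)$ slots on average, and the mean hop count is $O(\bar\ell)$.

It remains to bound the downlink time. A layer consists of $F(k-t)/(t+1)\le F\hat S_i/(\nu\rho_i^2)$ bits. They are sent at rate $c_0g\le L$, so the constraint on $U_b$ holds. By Lemma~\ref{lem:max}, the largest number of layers in any region has mean $O(\nu\rho_i^2q_i+\nu)$. The expected time of level $i$, divided by $F$, is thus at most
\begin{equation}\label{eq:dl}
C\,(q_i+\rho_i^{-2})\,\frac{\hat S_i}{\min\{L,\nu\rho_i^2\}} .
\end{equation}
If $\rho_i=\rho_i'$, then $\rho_i^{-2}\le q_i$ and $\rho_i\ge\Lambda_i$, so \eqref{eq:dl} is at most $Cq_i\gamma(S_i,\Lambda_i)\le Cq_i2^i\kappa$.

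Otherwise $\nu\rho_i^2=\hat S_i$. As the level is not local, it is the unique level with $S_i=\infty$. In this case \eqref{eq:dl} is at most $C(q_i\max\{\hat S_i/L,1\}+\nu)\le C(q_i2^i\kappa+\nu)$.

Summing over the levels with \eqref{eq:levels} gives $O(\kappa\bar\ell)=O(\nu\bar\ell+\bar\gamma)$.
\end{proof}

\section{Order Optimality}\label{sec:conv}
We now show that no scheme does essentially better.

\begin{theorem}\label{th:conv}
In the model of Section~\ref{sec:model}, for every scheme with finite delivery time $T$ and delay $D$, there is an allocation with memory at most $128K$ such that
\begin{equation}\label{eq:conv}
\nu\bar\ell+\bar\gamma\le C(T+\nu),\qquad\bar\ell\le C(D+1).
\end{equation}
If
\begin{equation}\label{eq:fit}
M\le nK/4\quad\text{or}\quad fL\ge\sqrt{n/\nu},
\end{equation}
the allocation can be chosen with memory at most $K/2$.
\end{theorem}

Because of the term $\nu$, the theorem does not distinguish among throughputs above order $1/\nu$. This is also the largest throughput in \cite{my}, and it is $1/\log n$ at the smallest range.

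The proof assigns two spatial scales to each content. On the larger scale, the caches hold too little of the content. On the smaller scale, a requester's neighborhood must then get the content either through its own antennas or across its boundary. We first choose the scales, and then bound these three supplies.

\subsection{Choice of Scales}
Fix the scheme. In this section let
\[
\delta=\min\{D,T/\nu\},\qquad\kappa=\frac{T+\nu}{1+\delta}\ge\nu .
\]
For $\theta>0$, define
\begin{equation}\label{eq:u}
u_m=\min_{s,\ell}\Big\{\kappa\ell+\gamma(s,\ell)+\frac{\theta}{p_ms}\Big\},\qquad w_m=p_mu_m,
\end{equation}
where the minimum is over admissible pairs. The sum $V=\sum_mw_m$ is continuous in $\theta$ and lies between $\kappa$ and $\kappa+\gamma(\infty,1)$. We can therefore fix $\theta$ so that
\begin{equation}\label{eq:theta}
V=128K\theta .
\end{equation}
The minimizers in \eqref{eq:u} form an allocation with $\kappa\bar\ell+\bar\gamma+\theta\sum_m1/s_m=V$. Its memory is at most $128K$. It satisfies \eqref{eq:conv} provided that
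\begin{equation}\label{eq:goal}
V\le C(T+\nu).
\end{equation}
Since $\kappa\le T+\nu$, in proving \eqref{eq:goal} we may assume $V\ge64\kappa$.

Call $m$ \emph{heavy} if $u_m\ge V/2$. The heavy contents have $\sum w_m\ge V/2$. For heavy $m$, let $\tilde\ell_m$ be the largest admissible $\ell\le u_m/(4\kappa)$, and let $\tilde s_m$ be the smallest admissible $s\ge4\theta/w_m$. Inserting this pair in \eqref{eq:u} gives $\gamma(\tilde s_m,\tilde\ell_m)\ge u_m/2$. Hence $\tilde s_m>\nu\tilde\ell_m^2$ and
\begin{equation}\label{eq:key}
u_m\min\{L,\nu\tilde\ell_m^2\}\le2\min\{\tilde s_m,n/f\}.
\end{equation}

We distinguish two types of heavy content.
\begin{itemize}
\item \emph{Type 1:} $\nu\tilde\ell_m^2\le L$. Put $\sigma_m=\min\{\tilde s_m,n/f\}$.
\item \emph{Type 2:} $\nu\tilde\ell_m^2>L$. Put $\sigma_m=\min\{\tilde s_m,n\}$. If $\sigma_m=n$, call $m$ \emph{global}.
\end{itemize}
The \emph{blocks} of $m$ are the $n/\sigma_m$ aligned squares of size $\sigma_m$. Since $\tilde s_m>\nu$, the minimality of $\tilde s_m$ gives the first inequality below, and \eqref{eq:theta} then gives the second:
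\begin{equation}\label{eq:sparse}
w_m\sigma_m\le16\theta,\qquad p_m\sigma_m\le32\theta/V\le1/4 .
\end{equation}

If $m$ is not global, then $\sigma_m\ge4\nu\tilde\ell_m^2$. For type 1 this follows from \eqref{eq:key} and $u_m\ge32\kappa$. For type 2 it follows from $\sigma_m=\tilde s_m>\nu\tilde\ell_m^2$. In particular $\tilde\ell_m<N$, so $k_m=\tilde\ell_m/2$ satisfies
\begin{equation}\label{eq:k}
k_m\ge4,\qquad k_m\ge u_m/(16\kappa).
\end{equation}
A \emph{test square} of $m$ is any square of cells of side $k_m$, aligned or not. The \emph{core} of a block is its central square of half the side. A block has side at least $4k_m$, so every test square that meets the core lies in the block. For global $m$, the core and the only test square are the whole torus.

By \eqref{eq:u}, $u_m$ is nondecreasing in $m$ and $w_m$ is nonincreasing. Thus $k_m$ is nondecreasing, and so is $\sigma_m$ within each type. This monotonicity will let us charge all contents to the same resources.

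\subsection{Three Information Budgets}
Fix a code of the scheme, with error probability at most $\epsilon$ for every request vector, and put $F'=(1-\epsilon)F-1$. Fix also the request vector. Write $W_{<m}=(W_1,\dots,W_{m-1})$. For a block $G$ of a heavy content $m$, define
\[
\mu_m(G)=I(W_m;Z_G\mid W_{<m}).
\]
This quantity does not depend on the requests.

Give each base station \emph{virtual receivers} $\tilde Y_0,\tilde Y_1,\dots$. Each consists of fresh independent channel vectors and the outputs that they produce during the round, with fresh noise. For type 1, the block lies in one region. Using the virtual receivers of that region and $g_m=\lfloor\nu\tilde\ell_m^2\rfloor$, define
\[
B_m(G)=I(W_m;\tilde Y_1,\dots,\tilde Y_{g_m}\mid Z_G,W_{<m}).
\]
For type 2, let $U_G$ collect the strings $U_b$ of the regions that meet $G$, and define
\[
B_m(G)=I(W_m;U_G\mid Z_G,W_{<m}).
\]
For every test square $A\subset G$,
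\begin{equation}\label{eq:equiv}
I(W_m;Z_A,Y_A\mid W_{<m},\mathbf H)\le\mu_m(G)+B_m(G).
\end{equation}
For type 2 this is the data processing inequality. For type 1, the square $A$ has at most $2\nu k_m^2\le g_m$ nodes. Because $\mathbf x_b$ does not depend on the channel, their channel vectors and observations have the same joint law with the library as an equal number of virtual receivers. Adding the remaining virtual receivers and the remaining caches of $G$ gives \eqref{eq:equiv}. Thus all test squares of a block share one downlink budget.

Let $\mathcal E_m(G)$ be the event that some node in the core of $G$ requests $m$. The information that must then be relayed is
\[
Q_m(G)=\mathbf 1_{\mathcal E_m(G)}\big(F'-\mu_m(G)-B_m(G)\big)^+ .
\]

\begin{lemma}\label{lem:budget}
For every request vector, with sums over the heavy $m$ and the blocks $G$ of $m$,
\begin{align}
\sum_{m,G}\mu_m(G)&\le2nKF,\label{eq:b1}\\
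\sum_{m,G}\frac{u_m}{n}B_m(G)&\le C\tau,\label{eq:b2}\\
\sum_{m,G}\frac{u_m}{n}Q_m(G)&\le C\kappa\min\Big\{\frac\tau\nu,\ \frac Fn\sum_vd_v\Big\}.\label{eq:b3}
\end{align}
\end{lemma}
\begin{proof}
Call a sequence of collections $\mathcal F_m$ of random variables \emph{nested} if $\mathcal F_{m'}$ contains $\mathcal F_m$ and $W_m$ whenever $m<m'$. Let $\mathcal F$ consist of all these variables and the library. Since $I(W_m;X|\mathcal F_m)=I(\mathcal F_m,W_m;X)-I(\mathcal F_m;X)$, telescoping gives
\begin{equation}\label{eq:tel}
\sum_mI(W_m;X\mid\mathcal F_m)\le I(\mathcal F;X).
\end{equation}
For discrete $X$, the right side is at most the entropy of $X$. Fix orders on the nodes, on the cells and on the base stations.

\emph{Memory.} By the chain rule, $\mu_m(G)=\sum_{v\in G}I(W_m;Z_v|\mathcal F_m(v))$, where $\mathcal F_m(v)$ consists of $W_{<m}$ and the caches of the nodes of $G$ that precede $v$. Within one type, the blocks containing a fixed node $v$ increase with $m$, so $\mathcal F_m(v)$ is nested. By \eqref{eq:tel}, each node contributes at most $KF$ per type. This proves \eqref{eq:b1}.

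\emph{Downlink.} Let $z$ be a uniformly random cell, $b$ its base station, and $G_m$ the block of $m$ containing $z$. The left side of \eqref{eq:b2} equals $\sum_m(u_m/\sigma_m)E_z[B_m(G_m)]$.

For type 1, \eqref{eq:key} gives $u_m/\sigma_m\le2/g_m$. Let $\omega$ be uniform on $[0,1)$. The chain rule and the exchangeability of the virtual receivers give
\[
\frac{B_m(G_m)}{g_m}=E_\omega I(W_m;\tilde Y_0\mid\tilde Y_1,\dots,\tilde Y_{\lfloor\omega g_m\rfloor},Z_{G_m},W_{<m}).
\]
For fixed $z$ and $\omega$, the conditioning is nested. By \eqref{eq:tel}, the sum over $m$ is at most $I(\mathbf x_b;\tilde Y_0)\le\frac\tau2\log_2(1+P)$.

For type 2, let $\chi_m(z)=I(W_m;U_b|\mathcal F_m)$. Here $\mathcal F_m$ consists of $Z_{G_m}$, $W_{<m}$, and the strings of the base stations that precede $b$ and whose regions meet $G_m$. This conditioning is nested, so $\sum_m\chi_m(z)\le L\tau$. A block meets $\sigma_m/\hat\sigma_m$ regions, each in the same number of cells. The chain rule therefore gives $E_z[B_m(G_m)]=(\sigma_m/\hat\sigma_m)E_z[\chi_m(z)]$. By \eqref{eq:key}, $u_m/\hat\sigma_m\le2/L$, so type 2 contributes at most $2\tau$. This proves \eqref{eq:b2}.

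\emph{Relaying.} Every estimate is a function of $\mathbf H$ and of all caches and observations. For global $m$, Fano's inequality and \eqref{eq:equiv} thus give $Q_m(G)=0$. In the rest of the proof $m$ is not global. When $\mathcal E_m(G)$ occurs, let $v$ be a node in the core that requests $m$.

If $d_v\le k_m/12$, then all nodes within distance $d_vr$ of $v$ lie in one test square containing $v$, because $r$ is less than three cell widths and $k_m\ge4$. Again Fano's inequality and \eqref{eq:equiv} give $Q_m(G)=0$. Otherwise $Q_m(G)\le F\le12Fd_v/k_m$. So in all cases
\[
Q_m(G)\le\frac{12F}{k_m}\sum_{v'\in G:\,R_{v'}=m}d_{v'} .
\]
With \eqref{eq:k}, this gives the second bound in \eqref{eq:b3}.

For the first bound, let $X_z(t)$ list the bits sent in slot $t$ by the transmitters that some node of cell $z$ successfully receives. Successful transmitters are more than $\Delta r$ apart, so $X_z(t)$ has entropy at most $C$. Let $X_A$ collect these variables over all cells of $A$ and all slots, and put
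\[
J_m(A)=I(W_m;X_A\mid Z_A,Y_A,W_{<m},\mathbf H).
\]
For each of the $k_m^2$ test squares $A$ containing $v$, the estimate of $v$ is a function of $(Z_A,Y_A,X_A,\mathbf H)$. By Fano's inequality and \eqref{eq:equiv}, $Q_m(G)\le J_m(A)$. Averaging over these squares and using \eqref{eq:k},
\begin{equation}\label{eq:QJ}
\sum_G\frac{u_m}nQ_m(G)\le\frac{16\kappa}{n}\cdot\frac1{k_m}\sum_AJ_m(A),
\end{equation}
where the last sum is over all test squares of $m$.

Order the pairs $(t,z)$ lexicographically. By the chain rule,
\[
J_m(A)=\sum_t\sum_{z\in A}I(W_m;X_z(t)\mid\mathcal F_m(A,t,z)),
\]
where $\mathcal F_m(A,t,z)$ consists of $Z_A,Y_A,W_{<m},\mathbf H$ and the variables of $X_A$ that precede $(t,z)$. Suppose that $z$ is not in one of the three outermost rows or columns on some side of $A$. Then every transmitter heard in $z$ lies in $A$. Its bit is determined by the conditioning, and the term vanishes.

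Now fix $(t,z)$ and one of the twelve choices of a side and a depth $j\in\{0,1,2\}$. By symmetry, take the left side. With $z=(z_1,z_2)$, the test squares that have $z$ at this depth are
\[
[z_1-j,\,z_1-j+k_m)\times[z_2-o,\,z_2-o+k_m),\quad0\le o<k_m .
\]
Take $o=\omega\bmod k_m$, with a single $\omega$ uniform on $\{0,\dots,N-1\}$. Then $o$ is uniform for each $m$. Since the $k_m$ are nondecreasing powers of two, the squares increase with $m$ for fixed $\omega$, and the conditioning is nested. By \eqref{eq:tel}, the corresponding terms, weighted by $1/k_m$ and summed over $o$ and $m$, total at most $C$.

Summing over the $12N^2\tau$ choices gives $\sum_mk_m^{-1}\sum_AJ_m(A)\le CN^2\tau$. Since $N^2/n=1/\nu$, \eqref{eq:QJ} completes the proof of \eqref{eq:b3}.
\end{proof}

The last ingredient removes the loss in memory.

\begin{lemma}\label{lem:slack}
Under \eqref{eq:fit}, an allocation with memory at most $128K$ can be changed into one with memory at most $K/2$, while $\bar\ell$ and $\nu\bar\ell+\bar\gamma$ grow by at most a constant factor.
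\end{lemma}
\begin{proof}
See Appendix~\ref{app:slack}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
By the definition of $Q_m(G)$,
\[
\mathbf 1_{\mathcal E_m(G)}(F'-\mu_m(G))^+\le B_m(G)+Q_m(G).
\]
A core has at least $\sigma_m/8$ nodes. By \eqref{eq:sparse},
\[
\Pr(\mathcal E_m(G))\ge1-e^{-p_m\sigma_m/8}\ge p_m\sigma_m/16 .
\]
Take expectations over the requests, multiply by $u_m/n$, and sum over heavy $m$ and their blocks. By \eqref{eq:sparse}, \eqref{eq:b1} and \eqref{eq:theta}, the left side is at least
\[
\sum_m\frac{w_mF'}{16}-\frac\theta n\sum_{m,G}\mu_m(G)\ge V\Big(\frac{F'}{32}-\frac F{64}\Big).
\]
Bound the right side by \eqref{eq:b2} and \eqref{eq:b3}, divide by $F$, and let $F\to\infty$ and $\epsilon\to0$. We obtain
\[
V/64\le C(T+\kappa\delta)\le2C(T+\nu).
\]
This is \eqref{eq:goal}. Lemma~\ref{lem:slack} gives the last statement of the theorem.
\end{proof}

\section{Optimized Caching}\label{sec:opt}
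We now evaluate the bounds. Let $T^*$ be the infimum of $T$ over all schemes. Define
\begin{equation}\label{eq:phi}
\varphi(s)=\min\Big\{\sqrt{\nu s},\ \nu+(\nu\hat s)^{1/3}+\frac{\hat s}{L}\Big\},
\end{equation}
and let $\Phi(K)$ be the minimum of $\sum_mp_m\varphi(s_m)$ over admissible $(s_m)$ with memory at most $K$.

\begin{theorem}\label{th:cap}
For every popularity distribution, $c\,\Phi(128K)\le T^*+\nu\le C\,\Phi(K/2)$. Under \eqref{eq:fit}, $T^*+\nu=\Theta(\Phi(K))$.
\end{theorem}
\begin{proof}
Note that $\varphi\ge\nu$. By Theorems~\ref{th:ach} and~\ref{th:conv} and Lemma~\ref{lem:slack}, it suffices to show that $\min_\ell\{\nu\ell+\gamma(s,\ell)\}=\Theta(\varphi(s))$. If $s\le\nu\ell^2$, the cost is at least $\sqrt{\nu s}$. Otherwise it is at least each of $\nu$, $\hat s/L$ and $\nu\ell+\hat s/(\nu\ell^2)\ge(\nu\hat s)^{1/3}$. For the upper bound, take $\ell=\sqrt{s/\nu}$ (if $s$ is finite), or the largest power of two not exceeding $\max\{1,(\hat s/\nu^2)^{1/3}\}$.
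\end{proof}

For equally popular contents with $\nu\le M/K\le n/4$, the theorem gives
\begin{equation}\label{eq:uniform}
T^*+\nu=\Theta(\varphi(M/K)).
\end{equation}
Indeed, $\varphi$ is nondecreasing and $\varphi(4s)\le4\varphi(s)$. Rounding $2M/K$ up gives memory at most $K/2$, while memory $128K$ forces $s_m\ge M/(256K)$ for half of the contents.

Take $f=1$ and $s=M/K=\omega(\nu^2)$ in \eqref{eq:uniform}. Antennas give no order gain up to $L=\sqrt{s/\nu}$. The throughput then grows linearly in $L$ up to $L=(s^2/\nu)^{1/3}$, and stays at $\Theta((\nu s)^{-1/3})$ for all larger $L$.

For general popularity, the two ends of this range have closed forms. Let $\mathcal M_q=(\sum_mp_m^q)^{1/(1-q)}$ be the exponential of the R\'enyi entropy of order $q$. It equals $M$ for equally popular contents.

\begin{theorem}\label{th:renyi}
Let $M\le nK/4$, with arbitrary popularity.
\begin{enumerate}
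\item If $L=1$ and $f\le n\sqrt{K/(\nu M)}$, then
\[
T^*+\nu=\Theta\big(\nu+\sqrt{\nu\mathcal M_{2/3}/K}\big).
\]
\item Let $L\ge(M/K)^{2/3}$ and $f\le nK/M$. For $d\ge1$, put
\[
T_d=\nu+\Big(\frac{\nu\mathcal M_{3/4}}K\Big)^{1/3}+\frac{\mathcal M_{3/4}}{\nu Kd^2}.
\]
Every scheme with $D\le d$ has $T+\nu=\Omega(T_d)$, and some scheme has $D=O(d)$ and $T=O(T_d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Here $\varphi(s)\ge\min\{\sqrt{\nu s},n/f\}\ge\sqrt{\nu s'}$, where $s'=\min\{s,M/K\}$. Memory $128K$ implies $\sum_m1/s_m'\le129K$. By H\"older's inequality,
\[
\mathcal M_{2/3}\le\Big(\sum_mp_m\sqrt{s'_m}\Big)^2\sum_m\frac1{s_m'},
\]
which gives the lower bound. For the upper bound, let $\Sigma=\sum_mp_m^{2/3}$, and round $\min\{n,4\Sigma/(Kp_m^{2/3})\}$ up to an admissible $s_m$. The memory is at most $K/4+M/n\le K/2$, and $\sum_mp_m\sqrt{\nu s_m}=O(\nu+\sqrt{\nu\Sigma^3/K})$.

2) Take the allocation of Theorem~\ref{th:conv}. It has $\sum_m1/\hat s_m\le128K+Mf/n\le129K$. By \eqref{eq:gamma}, $\hat s/(\nu\ell^2)\le\gamma(s,\ell)+1$. H\"older's inequality with weights $\frac14,\frac12,\frac14$ gives
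\[
\mathcal M_{3/4}\le\Big(\sum_m\frac{p_m\hat s_m}{\ell_m^2}\Big)\,\bar\ell^{\,2}\sum_m\frac1{\hat s_m}\le CK\nu(T+\nu)\,\bar\ell^{\,2}.
\]
Substituting $\bar\ell\le Cd$ and then $\bar\ell\le C(T+\nu)/\nu$ proves the lower bound.

For the upper bound, let $\Sigma=\sum_mp_m^{3/4}$ and
\[
x_m=\frac4K\min\Big\{\frac{\Sigma}{p_m^{3/4}},M\Big\},\quad d'=\min\Big\{d,\Big(\frac{\Sigma^4}{K\nu^2}\Big)^{1/3}\Big\}.
\]
Round $x_m\le n$ up to an admissible $s_m$, and $\min\{N,d'p_m^{-1/4}/\Sigma\}$ up to an admissible $\ell_m$. The memory is at most $K/2$, and $\bar\ell\le1+2d'$.

If $s_m=\nu$ or $\ell_m=N$, then $\gamma(s_m,\ell_m)=0$. Otherwise $\gamma(s_m,\ell_m)\le4x_m/L+4x_m/(\nu\ell_m^2)$, and $x_m/L\le3x_m^{1/3}$ by the assumption on $L$. Summing,
\[
\bar\gamma=O\big((\Sigma^4/K)^{1/3}+\Sigma^4/(\nu Kd'^2)\big).
\]
Hence $\nu\bar\ell+\bar\gamma=O(T_d)$, and Theorem~\ref{th:ach} applies.
\end{proof}

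Part 1 is the ad hoc law of \cite{gpt,my}. It survives arbitrary coding and as many as $n\sqrt{K/(\nu M)}$ single-antenna base stations. Part 2 shows a true tradeoff at fixed range: the throughput grows as the square of the delay until it saturates.

We finally turn to the Zipf distribution $p_m\propto m^{-\alpha}$, in the scaling regime of \cite{my}. The implied constants may now also depend on $K$, $\alpha$ and the scaling assumptions.

\begin{theorem}\label{th:zipf}
Let $K$ be constant, $\nu=\Theta(\log n)$, $M=\Theta(n^\beta)$ with $\beta>0$, and $f=\Theta(n^\mu)$ with $0\le\mu<1$.
\begin{enumerate}
\item If $L=1$ and $\beta<1$, then with $M_1=\min\{M,n^2/(\nu f^2)\}$,
\[
T^*+\nu=\begin{cases}
\Theta(\nu),&\alpha>3/2,\\
\Theta(\nu^{1/2}M_1^{3/2-\alpha}),&1<\alpha<3/2,\\
\Theta((\nu M_1)^{1/2}),&0\le\alpha<1.
\end{cases}
\]
\item If $L\ge M_2^{2/3}$, where $M_2=\min\{M,n/f\}$, then
\[
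T^*+\nu=\begin{cases}
\Theta(\nu),&\alpha>4/3,\\
\Theta(\nu^{1/3}M_2^{4/3-\alpha}),&1<\alpha<4/3,\\
\Theta((\nu M_2)^{1/3}),&0\le\alpha<1.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\eta,S)=(1/2,\,n^2/(\nu f^2))$ in part 1 and $(\eta,S)=(1/3,\,n/f)$ in part 2, and put $M_*=\min\{M,S\}$. By \eqref{eq:phi}, $\varphi(s)\ge\max\{\nu,(\nu\min\{s,S\})^\eta\}$. The reverse inequality holds up to a constant whenever $\min\{s,S\}=O(M_*)$. We apply Theorem~\ref{th:cap}.

With memory $128K$, at most $j/4$ contents have $s_m<j/(512K)$. Hence for every $j\le M$,
\[
\Phi(128K)=\Omega\big(jp_j(\nu\min\{j,S\})^\eta\big).
\]
Taking $j=\lfloor M_*\rfloor$ for $\alpha>1$ and $j=M$ for $\alpha<1$, and using $\Phi\ge\nu$, gives the lower bounds.

For the upper bounds, let $\Sigma=\sum_{j\le M_*}j^{-\alpha/(1+\eta)}$. For $m\le M_*$, round $\frac4K\min\{M_*,\Sigma\,m^{\alpha/(1+\eta)}\}$ up to an admissible $s_m$. For $m>M_*$, put $s_m=\infty$. The memory is at most $K/2$. Every content costs $O(\nu+(\nu M_*)^\eta)$, which settles $\alpha<1$.

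For $\alpha>1$, the contents beyond $M_*$ have total popularity $O(M_*^{1-\alpha})$. The mean cost is therefore
\[
O\big(\nu+\nu^\eta\Sigma^{1+\eta}+\nu^\eta M_*^{1+\eta-\alpha}\big).
\]
Finally, $\Sigma^{1+\eta}$ is $\Theta(M_*^{1+\eta-\alpha})$ for $\alpha<1+\eta$ and $\Theta(1)$ for $\alpha>1+\eta$, and $M_*$ grows polynomially in $n$.
\end{proof}

We compare this with \cite[Theorem 3]{my}. For $\alpha<1$ and $1-\beta<\mu<1$, that theorem states a throughput of order $\sqrt{f/(n\log n)}$. In the allocation used there, only $O(n/f)=o(M)$ contents are cached. Almost all requests are therefore served individually by the base stations, whose total rate is $O(f)$. That scheme thus has throughput $O(f/n)$ in its own model, which is polynomially smaller than stated. The step that fails is the count of routes per cell: all routes to a base station end in one cell, so the loads are not evenly spread.

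The correct accounting follows from \eqref{eq:phi}. For $L=1$ and $X=n/s$ holders,
\[
\varphi(s)=\Theta\Big(\sqrt{\nu n/(X+af^2)}\Big).
\]
For throughput, $f$ single-antenna base stations are thus worth $af^2$ holders rather than $f$. For $\alpha<1$ and $\beta<1$, they begin to help at $f=n/\sqrt{M\log n}$.

Part 2 of Theorem~\ref{th:zipf} shows how much antennas change this picture. For $4/3<\alpha<3/2$ and $\beta<1$, one base station with $M^{2/3}$ antennas gives throughput $\Omega(1/\log n)$. With one antenna, the throughput decays polynomially in $n$.

\section{Conclusions}
We have characterized the throughput--delay tradeoff of a heterogeneous caching network for arbitrary popularity and arbitrary codes. The characterization holds up to constant factors, additive terms of $\nu$ in time and one hop in delay, and, outside \eqref{eq:fit}, a constant factor in memory. Single-antenna base stations are limited by their total rate and must be numerous to matter. A single large array, used together with coded multicasting and local relaying, replaces the square-root law by a cube-root law, and this is optimal.

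The results assume static caches, one request per node per round, a common relay range, large contents, and a fixed-SNR downlink known to the nodes alone. The effects of channel feedback and of finite content size remain open.

\appendix
\subsection{Proof of Lemma \ref{lem:mimo}}\label{app:mimo}
Antenna $j\le g$ sends $\sqrt{P/g}\,\xi_j$ with $\xi_j\in\{\pm1\}$, and the other antennas are silent. The decoder estimates $\xi_j$ by the majority of $\operatorname{sgn}(h_{v,j})\operatorname{sgn}(y_v)$ over the $g$ nodes $v$.

Given $\xi$, the pairs $(\xi_jh_{v,j},\,y_v)$ are independent over nodes and slots. They are centered Gaussian with correlation $\varrho=\sqrt{P/(g(1+P))}$, whatever the value of $\xi$. Each vote is therefore correct independently with probability $\frac12+\frac1\pi\arcsin\varrho$. So each antenna sees a memoryless binary symmetric channel with some crossover probability $e_g<1/2$.

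By the central limit theorem, as $g\to\infty$, $e_g$ tends to the probability that a standard Gaussian exceeds $\frac2\pi\sqrt{P/(1+P)}$. Hence $\sup_ge_g<1/2$, and the capacities of these channels are bounded below by a positive constant. Let $c_0$ be half of this constant. Split the packet among the $g$ antennas, and use on each a reliable code of rate $c_0$.

\subsection{Proof of Lemma \ref{lem:route}}\label{app:route}
Choose one relay in each cell. Data go from their source to the relay of its cell, along the row to the column of the requester, along that column, and then to the requester. In a square of side $\rho$ this takes at most $2\rho$ hops.

The \emph{load} of a cell is the number of bits that its nodes send. A request adds $O(F/\rho)$ to the load of each cell in its square, and a further $O(F)$ to those in its own column. A square has at most $2\nu\rho^2$ nodes, and a column of it has at most $2\nu\rho$. The mean load of a cell is thus $O(F\nu\sum_mp_m\rho(m))$. Different nodes contribute independently, each $O(F)$. By Lemma~\ref{lem:max} and $\ln n\le\nu$, the largest load $\Gamma$ has a mean of the same order.

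Cut every message into $2N$ equal chunks, and let chunk $i$ make its $j$-th hop in stage $i+j$. There are at most $4N$ stages, and in each a cell sends at most $\Gamma/(2N)+o(F)$ bits. Color the cells with $O(1)$ colors so that cells of the same color are more than $(2+\Delta)r$ apart. Activate the colors in turn, with one transmitter per active cell. All transmissions succeed, and the total time is $O(\Gamma)+o(F)$.

\subsection{Proof of Lemma \ref{lem:slack}}\label{app:slack}
Replace each $\ell_m$ by $\min\{32\ell_m,N\}$. If $s_m\le n/1024$ or $s_m=\infty$, replace $s_m$ by $1024s_m$. These contents now use memory at most $K/8$. By \eqref{eq:gamma}, their values of $\gamma$ grow by a factor of at most $1024$, and zero values stay zero. It remains to treat the contents with $n/1024<s_m\le n$.

If $M\le nK/4$, give them $s_m=n$. The same bound on $\gamma$ holds, and the added memory is at most $M/n\le K/4$.

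If $fL\ge\sqrt{n/\nu}=N$, give them $s_m=\infty$. A positive $\gamma$ again grows by a factor of at most $1024$. If $\gamma$ was zero, the old side $\ell_m$ exceeded $N/32$, so the new side is $N$. The new value is then
\[
\gamma(\infty,N)\le\frac n{fL}+1\le\nu N+1\le64\nu\ell_m .
\]
In both cases $\bar\ell$ and $\nu\bar\ell+\bar\gamma$ grow by at most a constant factor.

\end{document}
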